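\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}[1]{\overline{#1}}
\newcommand{\EA}{\mathsf{EA}}
\newcommand{\Safe}{\mathit{Safe}}
\newcommand{\rd}{\mathit{rd}}
\renewcommand{\wr}{\mathit{wr}}
\newcommand{\Fin}{\mathcal{F}}
\newcommand{\p}[1]{\mathit{#1}}

\begin{document}

\title{The Exact Power of Quantified Summaries for Horn Clauses over Integers and Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which programs can be verified by solving Constrained Horn Clauses (CHCs) over linear integer arithmetic and integer-indexed arrays. We allow all first-order summaries, including those that quantify over arrays. Each verification condition must follow from the array axioms and Presburger arithmetic, so that finitely many quantifier instantiations suffice to check it. First, we show that such summaries exist exactly when safety is a theorem of elementary arithmetic ($\EA$). No ghost code, multiplication or induction over arrays is needed. Second, fix a bound on array nesting and a verifier that $\EA$ proves sound. Its proofs translate into checkable summaries of the original clauses, in time polynomial in the input and the verifier's running time. These summaries have bounded quantifier alternation and use one more level of nesting. Third, no bound on alternation suffices for all programs, even for those without arrays. Finally, quantifiers over arrays are necessary: there is a program that is verified with one universal index quantifier after inlining, but whose modular proofs all need an undecidable summary. The results concern the existence and size of proofs, and do not give an efficient search for them.
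\end{abstract}

\section{Introduction}

Summarizing a procedure by a formula is the step that makes SMT-based model checking compositional. The summaries are the unknowns of a system of Constrained Horn Clauses (CHCs), and a solution is a safety proof that can be checked one procedure at a time. Komuravelli et al.~\cite{kbgm} avoid inlining by modeling the heap in the extensional theory of arrays, combined with Linear Integer Arithmetic (LIA). Their algorithm searches for quantifier-free summaries, and they name universal quantifiers as the next step. Several methods now infer universally quantified solutions~\cite{bmr,cells,quic}.

How far this approach can go depends on how solutions are checked. If the verification conditions only have to be true, then quantified arrays can describe whole executions and every safe program has a solution, as in Cook's theorem~\cite{cook78}. The check is then as hard as the original problem. An SMT solver does less. It instantiates quantifiers finitely often and decides the resulting quantifier-free formula, without induction. We call a solution \emph{provable} if it passes such a check. Consider
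\begin{align*}
\p{Prod}(x,0,0) &\gets x\ge 0\\
\p{Prod}(x,y+1,z+x) &\gets \p{Prod}(x,y,z)\\
\bot &\gets \p{Prod}(x,y,u),\p{Prod}(y,x,v),u\ne v .
\end{align*}
Every solution defines multiplication on the natural numbers, so none lies in LIA. An array can list the values $0,x,2x,\dots$, but the last clause then states commutativity, which is ordinarily proved by induction.

We show that this system nevertheless has a provable solution, and we characterize all systems that have one. \emph{A system over integers and integer-indexed arrays has a provable first-order solution if and only if elementary arithmetic proves it safe.} Elementary arithmetic ($\EA$) is the standard theory of induction over finite objects whose size is bounded by a fixed tower of exponentials. Thus any safety argument of this kind, however nonlinear or global, can be replaced by summaries for the unchanged clauses. The link between the two notions comes from Wilkie's theorem on definable cuts~\cite{wilkie}. The main obstacle to using it is that a summary must be inductive on all states of a nonstandard model, including those to which no induction applies.

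The characterization also settles how inlining affects provability. With arbitrary quantifiers, it has no effect. With quantifiers over integers only, giving up inlining can destroy every proof. Universal index quantifiers are therefore not enough for modular verification, even of programs that need only one of them after inlining.

Specifically, we (a)~construct provable summaries from proofs of safety in $\EA$ (Sec.~\ref{sec:complete}), (b)~prove the converse (Sec.~\ref{sec:cert}), (c)~translate the proofs of any verifier that $\EA$ proves sound into summaries with polynomial overhead, for bounded array nesting (Sec.~\ref{sec:translate}), and (d)~show that unbounded alternation and array quantifiers are both needed (Sec.~\ref{sec:sep}).

\section{Preliminaries}
\label{sec:prelim}

We use the sorts $\sigma_0=\texttt{int}$ and $\sigma_{j+1}=\texttt{arr}(\texttt{int},\sigma_j)$. For $d\ge1$, the language $L_d$ has the sorts $\sigma_0,\dots,\sigma_d$, equality, $\rd$, $\wr$, binary numerals, $+$, $\le$, multiplication by constants, and divisibility by positive constants. We write $a[i]$ for $\rd(a,i)$. The theory $T_d$ has the following axioms.

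\textbf{Arrays}. At each array sort,
\begin{gather*}
\wr(a,i,v)[i]=v,\qquad i\ne j\Rightarrow \wr(a,i,v)[j]=a[j],\\
(\forall i\cdot a[i]=b[i])\Rightarrow a=b .
\end{gather*}

\textbf{Arithmetic}. All identities between linear terms and all true closed literals; $\le$ is a linear order preserved by addition; $x\le0\lor1\le x$; and, for each $k\ge1$,
\[
\exists y\cdot ky\le x<ky+k,\qquad k\mid x\Leftrightarrow\exists y\cdot x=ky .
\]
By Presburger's theorem, these prove every true sentence of LIA. There is no induction axiom for formulas that mention arrays. Let $L=\bigcup_dL_d$ and $T=\bigcup_dT_d$. In the \emph{standard structure}, arrays are arbitrary functions on $\mathbb Z$.

A \emph{system} $C$ is a finite set of clauses
\[
\p{head}\gets P_1(\vec x_1),\dots,P_\ell(\vec x_\ell),\varphi ,
\]
where the constraint $\varphi$ is quantifier-free and $\p{head}$ is $P(\vec x)$ or $\bot$. Arguments are variables, and terms in argument positions abbreviate equalities in $\varphi$. A system is \emph{linear} if $\ell\le1$ in every clause. Replacing each predicate $P$ by an $L$-formula $I_P$ turns the clauses into \emph{verification conditions}. We call $I$ a \emph{solution} if these hold in the standard structure, and a \emph{provable solution} if they are theorems of $T$. By Herbrand's theorem, provability means that Skolemization, finitely many instantiations and a quantifier-free decision procedure suffice. The instantiations may use quotients by constants and witnesses for extensionality. The \emph{rank} of a prenex formula is its number of quantifier blocks.

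A \emph{derivation} is a sequence of clause instances with true constraints, in which every body atom is the head of an earlier instance. A \emph{refutation} is a derivation of $\bot$, and $C$ is \emph{safe} if it has none in the standard structure. Let the default value of $\sigma_0$ be $0$, and that of $\sigma_{j+1}$ the array that is everywhere default. The substructure $\Fin$ consists, hereditarily, of the arrays that are default at all but finitely many indices. Its elements have canonical finite codes. We write $\Safe(C)$ for the arithmetical sentence saying that $C$ has no refutation in $\Fin$. It is true exactly when $C$ is safe, as the projection in Sec.~\ref{sec:project} shows when applied to the standard structure.

The theory $\EA$, also known as $I\Delta_0+\exp$, has the usual axioms for $0,1,+,\cdot,2^x,\le$ and induction for bounded formulas~\cite{hp}. It handles finite sequences, and recursions whose results are bounded by a tower of exponentials of fixed height. We call such bounds \emph{elementary}.

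We simulate Turing machines by linear systems over \texttt{int}, keeping each half of a tape in one integer. A run of $s$ steps on an input of length at most $s$ gives a derivation of length $O(s)$ with numbers of $O(s)$ bits. $\EA$ proves that runs and derivations correspond.

\section{Summaries from Proofs of Safety}
\label{sec:complete}

A model of $T_d$ may contain an execution of nonstandard length that reaches an error, although the program is safe. Provable summaries have to exclude such executions. Ours will say that an atom has a derivation whose length is small enough for induction to work. Throughout this section, $M$ is a model of $T_d$, and \emph{definable} means definable in $M$ with parameters.

\subsection{Small numbers}

An $L_d$-formula $J(n)$ with no other free variable is \emph{inductive} if $T_d$ proves $J(0)$ and $n\ge0\land J(n)\Rightarrow J(n+1)$. An integer $n\ge0$ of $M$ is \emph{small} if it satisfies every inductive formula. Let $S$ be the set of small numbers and $\pm S=S\cup-S$. In general $S$ is not definable. Arrays give it the following structure (proof in Appendix~\ref{app:small}).

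\begin{lemma}\label{lem:small}
\begin{enumerate}
\item[(a)] Let $n\in S$ and let $\psi$ be any formula with parameters. If $\psi(0)$ holds and $\psi(i)\Rightarrow\psi(i+1)$ for $0\le i<n$, then $\psi(n)$ holds.
\item[(b)] $S$ is an initial segment of the non-negative integers of $M$. With multiplication and exponentiation given by formulas, it is a model of $\EA$. The multiplication extends to make the integers of $M$ an ordered module over $\pm S$.
\item[(c)] Let $f$ be a definable function on $[0,n)$, with $n\in S$. If its values have sort $\sigma_j$ with $j<d$, then $f$ agrees on $[0,n)$ with an array. If its values lie in $\pm S$, then $f$ is coded by an element of $S$.
\item[(d)] Suppose an $L_d$-formula $\Phi(n)$ holds for all small $n$ in all models of $T_d$. Then there is a formula $J$ such that $T_d$ proves that $J$ contains $0$ and $1$, is closed under addition, and implies $n\ge0\land\Phi(n)$.
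\end{enumerate}
\end{lemma}

Sums of a small number of definable terms are defined through arrays of partial sums. Their usual laws follow from (a).

\subsection{Projecting a derivation to small values}
\label{sec:project}

A derivation of small length can still use integers outside $\pm S$ and arbitrary arrays, about which $\EA$ says nothing. We have to replace them by small values. Quantifier elimination for LIA is not directly available for this purpose. Applied to a nonstandard number of variables, it divides by nonstandard numbers, and $T_d$ only provides division by constants. The next lemma avoids dividing any large integer.

\begin{lemma}\label{lem:linear}
Let $A$ be a matrix and $b$ a vector over $\pm S$, both coded in $S$. If a definable vector $x$ of integers of $M$ satisfies $Ax\ge b$, then so does a vector $y$ coded in $S$.
\end{lemma}
\begin{IEEEproof}
We use two classical facts about integer matrices and vectors. Both are provable in $\EA$ (Appendix~\ref{app:small}), so they hold in $S$.
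\begin{enumerate}
\item[(F1)] For every $A$ there are $\lambda\ge0$ and $v$ with $\lambda^{\top}A=0$, $Av\ge0$, and $\lambda_j+(Av)_j>0$ for every row $j$.
\item[(F2)] If $By=e$ has no integer solution, there are $\mu$, $w$ and $q\ge1$ with $\mu^{\top}B=qw^{\top}$ and $q\nmid\mu^{\top}e$.
\end{enumerate}
Take $\lambda,v$ from (F1), and let $E=\{j:\lambda_j>0\}$. In $M$,
\[
\textstyle\sum_j\lambda_j\big((Ax)_j-b_j\big)=-\lambda^{\top}b ,
\]
and every summand is non-negative. Hence $0\le(Ax)_j-b_j\le-\lambda^{\top}b$ for $j\in E$. So the vector $e=A_Ex$, where $A_E$ consists of the rows in $E$, has entries in $\pm S$. It is coded by Lemma~\ref{lem:small}(c).

Suppose $A_Ey=e$ has no coded solution. Take $\mu,w,q$ from (F2), and write $\mu^{\top}e=qu+r$ in $\pm S$ with $0<r<q$. Then $r=q(w^{\top}x-u)$ in $M$. The factor $w^{\top}x-u$ is at most $0$ or at least $1$, so $r\le0$ or $r\ge q$, a contradiction.

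Let $y_0$ be a coded solution. From $\lambda^{\top}Av=0$ we get $(Av)_j=0$ for $j\in E$, while $(Av)_j\ge1$ for $j\notin E$. So $y=y_0+Kv$ satisfies $Ay\ge b$ for a large enough $K\in S$.
\end{IEEEproof}

\textbf{Normal form}. For the rest of this section, every constraint is a conjunction of linear inequalities over integer variables and of equations $v=a[i]$ and $b=\wr(a,i,v)$ between variables. To reach this form, split clauses along a disjunctive normal form and name all subterms. Replace $a\ne b$ by $a[i]\ne b[i]$ for a fresh $i$, repeating down to the integers. Replace $a=b$ by $v=a[i]\land b=\wr(a,i,v)$, and express divisibility by quotients and remainders. In $T_d$, the old constraint is equivalent to the disjunction of the new ones with their fresh variables existentially quantified. So the provable solutions are unchanged. Moreover, $\EA$ proves that each new constraint implies the old one in $\Fin$, and hence that the new system is safe if the old one is.

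We may assume that all clauses have the same variables. A \emph{derivation in $M$} of length $n\ge1$ is given by definable functions on $[0,n)$. They specify the clause used at each step, the earlier steps that supply its body atoms, and the value of each variable. We list the values of all integer variables at all steps as $x_0,\dots,x_{m-1}$, and write $X$ for the set of these values. Here $m$ is a constant multiple of $n$. All reads and writes of the derivation are at indices in $X$.

\begin{lemma}\label{lem:norefute}
If $\EA\vdash\Safe(C)$, then $C$ has no refutation of small length in $M$.
\end{lemma}
\begin{IEEEproof}
Suppose it has one. Collect the inequalities asserted by all its steps. For each pair $k,l<m$, add whichever of $x_k<x_l$, $x_k=x_l$, $x_k>x_l$ is true. By Lemma~\ref{lem:small}(c), this gives a system $Ax\ge b$ coded in $S$. Let $y$ be a coded solution from Lemma~\ref{lem:linear}. The map $h(x_k)=y_k$ is well defined and injective on $X$.

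We map each sort $\sigma_j$ of $M$ into the structure $\Fin$ as computed in $S$. Let $H_0(v)=h(v)$ for $v\in X$, and $H_0(v)=0$ otherwise. Let $H_{j+1}(a)$ have the value $H_j(a[i])$ at $h(i)$ for each $i\in X$, and the default value elsewhere. By Lemma~\ref{lem:small}(c) and induction on $j$, each $H_j(a)$ has a code below a small bound that does not depend on $a$, and $H_j$ is definable. Since $h$ is injective, for $i\in X$ we have
\begin{align*}
H_j(a[i])&=H_{j+1}(a)[h(i)],\\
H_{j+1}(\wr(a,i,v))&=\wr(H_{j+1}(a),h(i),H_j(v)).
\end{align*}
Applying these maps to all values therefore preserves every constraint. It also preserves the agreement of body atoms with earlier heads. The result is a refutation in $\Fin$, and it is coded in $S$ by Lemma~\ref{lem:small}(c). But $S\models\EA$, so $S\models\Safe(C)$.
\end{IEEEproof}

\subsection{The summaries}

It remains to express derivability by a formula. Sequences of integers fit in an array, but $L_d$ has no sort for sequences of arrays of sort $\sigma_d$. We eliminate these arrays using partial equalities, as in~\cite{stump,kbgm}. Outside $X$, each of them may be taken equal to one of a fixed number of base arrays (proof in Appendix~\ref{app:small}).

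\begin{lemma}\label{lem:define}
For each predicate $P$ of $C$ there is an $L_d$-formula $D_P(n,\vec x)$ with the following property. In every $M$ and for every small $n$, it holds exactly when $P(\vec x)$ has a derivation of length $n$ in $M$.
\end{lemma}

\textbf{Completeness}. We can now assemble the solution.

\begin{theorem}\label{thm:complete}
Let $C$ be a system over $L_d$, with $d\ge1$. If $\EA\vdash\Safe(C)$, then $C$ has a solution in $L_d$ whose verification conditions are theorems of $T_d$.
\end{theorem}
\begin{IEEEproof}
Let $\Phi(N)$ say, for every clause, that
\[
\bigwedge_{q=1}^{\ell}D_{P_q}(n_q,\vec x_q)\land\varphi\ \Rightarrow\ D_P\Big(1+\sum_{q=1}^{\ell}n_q,\ \vec x\Big)
\]
holds for all values of the clause variables and all $n_1,\dots,n_\ell\in[0,N]$. For a clause with head $\bot$, the conclusion is false.

Let $N$ be small and assume the premise. By Lemma~\ref{lem:define}, the body atoms have derivations of lengths $n_q$. Concatenating them and adding one step gives a derivation of the head, of small length. If the head is $P(\vec x)$, Lemma~\ref{lem:define} gives the conclusion. If it is $\bot$, we contradict Lemma~\ref{lem:norefute}. So $\Phi(N)$ holds for all small $N$ in all models.

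Take $J$ from Lemma~\ref{lem:small}(d), and put
\[
I_P(\vec x)\ :=\ \exists n\cdot J(n)\land D_P(n,\vec x).
\]
To verify a clause in $T_d$, take witnesses $n_q$ for its body atoms and let $N=\sum_qn_q$. Then $J(N)$ holds, and hence $\Phi(N)$ and $J(N+1)$. So $N+1$ witnesses the head, or the body is contradictory when the head is $\bot$.
\end{IEEEproof}

\section{The Certification Framework}

We next fix a format for proofs of verification conditions. It yields the converse of Theorem~\ref{thm:complete}, and it lets us measure the cost of producing summaries.

\subsection{Certificates}
\label{sec:cert}

Extend $L$ by symbols for the quotient by each constant, a witness for extensionality at each array sort, and the $0/1$-valued characteristic functions of $\le$ and $=$. Add also a constant of each sort, about which nothing is assumed. With these symbols, $T$ has a conservative extension $T^s$ with universal axioms, among which we count the axioms of equality.

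A \emph{sequent} is a finite set of prenex formulas, read as a disjunction. Negation is computed by De Morgan's laws. A \emph{leaf} is a sequent, together with a list of instances of axioms of $T^s$, such that the instances propositionally imply the disjunction of its quantifier-free members. Proofs are trees built from leaves by weakening and the rules
\[
\frac{\Gamma,A(\vec y)}{\Gamma,\forall\vec x\cdot A(\vec x)}\qquad
\frac{\Gamma,A(\vec t)}{\Gamma,\exists\vec x\cdot A(\vec x)}\qquad
\frac{\Gamma,A\quad\Delta,\neg A}{\Gamma,\Delta}
\]
where $\vec x$ is a whole block and $\vec y$ is fresh. The last rule is \emph{cut}. A \emph{rank-$k$ certificate} for $C$ consists of formulas $I_P$ and, for each clause, a proof of
\[
\neg I_{P_1}(\vec x_1),\dots,\neg I_{P_\ell}(\vec x_\ell),\ \neg\varphi,\ I_P(\vec x)
\]
in which all formulas have rank at most $k$. The last member is omitted if the head is $\bot$.

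Every provable solution of rank at most $k$ has a rank-$k$ certificate. Indeed, apply the two quantifier rules backwards in a fair order, keeping all formulas. If no leaf is ever reached, propositional compactness gives a term model of $T^s$ that falsifies the sequent.

\textbf{Soundness}. The following is proved by cut elimination (Appendix~\ref{app:cert}).

\begin{theorem}\label{thm:sound}
For each fixed $k$, $\EA$ proves that $\Safe(C)$ holds for every system $C$ that has a rank-$k$ certificate.
\end{theorem}

$\EA$ verifies any particular certificate by computation. Together with Theorem~\ref{thm:complete}, this gives our main result.

\begin{theorem}\label{thm:main}
A system $C$ over $L$ has a provable solution if and only if $\EA\vdash\Safe(C)$.
\end{theorem}

\begin{corollary}\label{cor:transfer}
If $\EA\vdash\Safe(C')\Rightarrow\Safe(C)$ and $C'$ has a provable solution, then so does $C$.
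\end{corollary}

The corollary applies whenever $\EA$ can turn refutations of $C$ into refutations of $C'$. Inlining a procedure and undoing the inlining are two such cases, since each only rearranges the steps of an execution. Theorem~\ref{thm:main} also gives a safe system with no provable solution. Simulate a machine that searches for a contradiction in $\EA$, and apply G\"odel's second incompleteness theorem.

\subsection{Translating other verifiers}
\label{sec:translate}

The proof of Theorem~\ref{thm:complete} uses compactness and gives no bound on the size of a solution. We obtain a bound by applying it only once, to an interpreter.

A \emph{verifier} for $L_d$ is a Turing machine $V$ whose input is a system $C$ over $L_d$ and an arbitrary string $\pi$ of evidence. It is \emph{provably sound} if $\EA$ proves that $\Safe(C)$ holds whenever $V$ accepts $(C,\pi)$. By Theorem~\ref{thm:sound}, the checker of rank-$k$ certificates is provably sound. It remains so if it first transforms the clauses, provided $\EA$ proves that safety of the result implies safety of the input.

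Fig.~\ref{fig:interp} shows a system $U$ over $L_{d+1}$ that interprets the system with code $c$. It reports an error if that system derives $\bot$ although $V$ accepts it. The tuples $\vec R$ and $\vec Q$ each contain one array of sort $\sigma_{j+1}$ for each $j\le d$. The first stores the variables of the current clause, and the second stores the arguments of an atom. If $V$ is provably sound, then $\EA\vdash\Safe(U)$, so $U$ has a provable solution. Substituting the code of $C$ into it solves $C$.

\begin{figure*}[t]
\begin{align*}
\p{At}(c,t+1,\vec R,\vec Q)&\gets \p{Ins}_{\rm start}(c,t)\\
\p{At}(c,t+1,\vec R,\vec Q)&\gets \p{At}(c,t,\vec R,\vec Q),\ \p{Ins}_{\kappa}(c,t,\vec i),\ \theta_\kappa(\vec i,\vec R,\vec Q)\qquad\text{for each kind $\kappa$ of test}\\
\p{At}(c,t+1,\vec R,\vec Q')&\gets \p{At}(c,t,\vec R,\vec Q),\ \p{Ins}_{\rm call}(c,t,p),\ \p{Sum}(c,p,\vec Q')\\
\p{At}(c,t+1,\vec R,\vec Q')&\gets \p{At}(c,t,\vec R,\vec Q),\ \p{Ins}_{\rm havoc}(c,t)\\
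\p{Sum}(c,p,\vec Q)&\gets \p{At}(c,t,\vec R,\vec Q),\ \p{Ins}_{\rm return}(c,t,p)\\
\bot&\gets \p{At}(c,t,\vec R,\vec Q),\ \p{Ins}_{\rm fail}(c,t),\ \p{Acc}(c)
\end{align*}
\caption{The interpreter $U$. Further clauses over \texttt{int} define $\p{Ins}_\kappa(c,t,\vec i)$, which says that line $t$ of the compiled system $c$ has kind $\kappa$ and operands $\vec i$, and $\p{Acc}(c)$, which says that $V$ accepts $(c,\pi)$ for some $\pi$.}
\label{fig:interp}
\end{figure*}

\textbf{Correctness and Complexity}. The details are in Appendix~\ref{app:cert}.

\begin{theorem}\label{thm:translate}
Fix $d\ge1$ and a provably sound verifier $V$ for $L_d$. There are a number $k$ and an algorithm with the following property. Given $(C,\pi)$ that $V$ accepts in $s$ steps, it outputs a rank-$k$ certificate for $C$ in time polynomial in $|C|+|\pi|+s$. The solution in the certificate lies in $L_{d+1}$ and does not depend on $\pi$.
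\end{theorem}

Certificates of bounded rank are thus a common proof format for all provably sound verifiers. The summaries produced are encodings of derivability, and offer no explanation of the program. The evidence $\pi$ enters only in the proofs of the clauses with head $\bot$.

\section{Separation Results}
\label{sec:sep}

Our summaries alternate quantifiers and quantify over arrays. Neither feature can be removed.

\subsection{Quantifier alternation}

The least solution of a system over \texttt{int} is always definable with rank~2: there exist arrays that describe a correct derivation step at every index. The rank needed for provability, however, is unbounded.

\begin{theorem}\label{thm:hier}
For every $k$ there is a linear system over \texttt{int} that has a provable solution, but none of rank at most $k$.
\end{theorem}
\begin{IEEEproof}
By the recursion theorem, there is a machine that first computes the linear system $C_k$ that simulates this same machine and derives $\bot$ when it halts. The machine then searches for a rank-$k$ certificate for $C_k$, and halts if it finds one.

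Argue in $\EA$. If $C_k$ has a refutation, the machine halts, so $C_k$ has a rank-$k$ certificate. Then $\Safe(C_k)$ holds by Theorem~\ref{thm:sound}, a contradiction. Hence $\EA\vdash\Safe(C_k)$, and Theorem~\ref{thm:complete} gives a provable solution. If there were one of rank at most $k$, the machine would find a certificate and halt, and $C_k$ would not be safe.
\end{IEEEproof}

\subsection{Inlining and array quantifiers}

Fix a deterministic counter machine for which the set of inputs with output $0$ and the set of inputs with output $1$ are recursively inseparable. Its configurations are tuples $\vec s$ of integers. It is described by linear terms $\p{start}(x)$ and $\p{out}(\vec s)$ and by quantifier-free LIA formulas $\p{Step}$ and $\p{Halt}$. Halting configurations have no successor.

Consider a program that runs the machine on $x$ and logs the configurations in local arrays $\vec a$. It then calls a procedure that runs the machine on $x$ again, counting steps in $u$, and it asserts that the two outputs agree. Both encodings of the program contain
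\begin{align*}
\p{Log}(x,\vec a,0)&\gets\vec a[0]=\p{start}(x)\\
\p{Log}(x,\vec a',n+1)&\gets\p{Log}(x,\vec a,n),\ \p{Step}(\vec a[n],\vec s),\\
&\qquad\vec a'=\wr(\vec a,n+1,\vec s).
\end{align*}
The modular encoding has a summary $F$ for the procedure:
\begin{align*}
\p{Run}(x,0,\p{start}(x))&\gets\top\\
\p{Run}(x,u+1,\vec s')&\gets\p{Run}(x,u,\vec s),\ \p{Step}(\vec s,\vec s')\\
F(x,\p{out}(\vec s))&\gets\p{Run}(x,u,\vec s),\ \p{Halt}(\vec s)\\
\bot&\gets\p{Log}(x,\vec a,n),\ \p{Halt}(\vec a[n]),\\
&\qquad F(x,r),\ r\ne\p{out}(\vec a[n]).
\end{align*}
The inlined encoding carries the caller's variables $\vec z=(x,\vec a,n)$ through the second loop:
\begin{align*}
\p{Inl}(\vec z,0,\p{start}(x))&\gets\p{Log}(\vec z),\ \p{Halt}(\vec a[n])\\
\p{Inl}(\vec z,u+1,\vec s')&\gets\p{Inl}(\vec z,u,\vec s),\ \p{Step}(\vec s,\vec s')\\
\bot&\gets\p{Inl}(\vec z,u,\vec s),\ \p{Halt}(\vec s),\\
&\qquad\p{out}(\vec s)\ne\p{out}(\vec a[n]).
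\end{align*}

\begin{theorem}\label{thm:inline}
The inlined encoding has a provable solution with one universal integer quantifier per predicate. In every solution of the modular encoding, the relation $F$ is undecidable. Hence the modular encoding has no solution that quantifies only over integers, although it has a provable solution in $L_1$.
\end{theorem}
\begin{IEEEproof}
For the inlined encoding, take
\begin{align*}
I_{\p{Log}}:={}& n\ge0\land\vec a[0]=\p{start}(x)\land{}\\
&\forall i\cdot\big(0\le i<n\Rightarrow\p{Step}(\vec a[i],\vec a[i+1])\big),\\
I_{\p{Inl}}:={}& I_{\p{Log}}\land\p{Halt}(\vec a[n])\land0\le u\le n\land\vec s=\vec a[u].
\end{align*}
The clauses for $\p{Log}$ follow from the array axioms, and the first clause for $\p{Inl}$ is immediate. If $\vec s$ has a successor $\vec s'$, then $u<n$, and the instance $i=u$ gives $\vec s'=\vec a[u+1]$ by determinism. If $\vec s$ is halting, the same instance forces $u=n$, so the outputs agree.

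A solution of the modular encoding contains every derivable atom. If the machine outputs $0$ on $x$, then $F(x,0)$ is derivable. If it outputs $1$, then $\p{Log}$ holds of its halting run, and the last clause forces $\neg F(x,0)$. So $\{x:F(x,0)\}$ separates two recursively inseparable sets. A formula whose free and bound variables are all integers belongs to LIA and defines a decidable relation, so it cannot define $F$.

Finally, $\EA$ proves that two halting runs of a deterministic machine on the same input coincide. So it proves the modular encoding safe, and Theorem~\ref{thm:complete} applies.
\end{IEEEproof}

\section{Related Work}

Solvers for CHCs over arrays restrict the form of solutions. They use quantifier-free formulas~\cite{kbgm} or universal quantifiers over indices~\cite{bmr,cells,quic}, sometimes replaced by prophecy variables~\cite{prophecy}. Frenkel et al.~\cite{fb} give safety problems that need deeply nested quantifiers because their initial conditions contain them. In Theorem~\ref{thm:hier}, the clauses are quantifier-free, and the lower bound comes from provability.

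Cook's completeness theorem~\cite{cook78} assumes an oracle for true assertions. Bergstra and Tucker~\cite{bt} study Hoare logic over Peano arithmetic, where induction is available within the verification conditions. Leivant~\cite{leivant} characterizes Hoare logic by a fragment of second-order logic. Murali et al.~\cite{murali} explain failures of instantiation-based verifiers by nonstandard models of the combined theory. We know of no earlier identification of the programs that have provable summaries over integers and arrays.

The closest result is Wilkie's theorem~\cite{wilkie}, see also~\cite{wp} and~\cite[Ch.~V.5]{hp}. It says that $\EA$ proves $\forall x\cdot\psi(x)$, for bounded $\psi$, exactly when Robinson's arithmetic proves $\psi$ on some definable cut. Lemma~\ref{lem:small} adapts known techniques to arrays, namely Solovay's shortening of cuts and the intersection of all definable cuts~\cite{hp,visser}. Theorem~\ref{thm:sound} follows the cut-elimination half of that theory. Wilkie's theorem concerns only the numbers inside a cut, and Lemmas~\ref{lem:linear}--\ref{lem:define} deal with program values outside it. The use of Farkas' lemma in Lemma~\ref{lem:linear} resembles Papadimitriou's bound on solutions of integer programs~\cite{papa}. The idea behind Theorem~\ref{thm:translate}, that provable soundness yields polynomial simulation, is due to Cook in the propositional setting~\cite{cook75}.

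\section{Conclusion and Future Work}

First-order summaries over integers and integer-indexed arrays, checked by instantiation, verify exactly the systems that $\EA$ proves safe. For bounded array nesting, they simulate every verifier that $\EA$ proves sound, with polynomial overhead. This power requires quantifiers over arrays and unbounded alternation, and index quantifiers alone do not survive the passage from inlined to modular proofs. We have not determined the exact strength of each rank, or the least rank that suffices for common transformations of clauses. Finding summaries with array quantifiers efficiently also remains open.

\begin{thebibliography}{99}
\footnotesize
\bibitem{kbgm} A. Komuravelli, N. Bj{\o}rner, A. Gurfinkel, and K. L. McMillan, ``Compositional verification of procedural programs using Horn clauses over integers and arrays,'' in \emph{FMCAD}, 2015.
\bibitem{bmr} N. Bj{\o}rner, K. L. McMillan, and A. Rybalchenko, ``On solving universally quantified Horn clauses,'' in \emph{SAS}, 2013.
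\bibitem{cells} D. Monniaux and L. Gonnord, ``Cell morphing: From array programs to array-free Horn clauses,'' in \emph{SAS}, 2016.
\bibitem{quic} A. Gurfinkel, S. Shoham, and Y. Vizel, ``Quantifiers on demand,'' in \emph{ATVA}, 2018.
\bibitem{cook78} S. A. Cook, ``Soundness and completeness of an axiom system for program verification,'' \emph{SIAM J. Comput.}, vol.~7, 1978.
\bibitem{wilkie} A. J. Wilkie, ``On sentences interpretable in systems of arithmetic,'' in \emph{Logic Colloquium '84}, 1986.
\bibitem{hp} P. H\'ajek and P. Pudl\'ak, \emph{Metamathematics of First-Order Arithmetic}. Springer, 1993.
\bibitem{stump} A. Stump, C. W. Barrett, D. L. Dill, and J. R. Levitt, ``A decision procedure for an extensional theory of arrays,'' in \emph{LICS}, 2001.
\bibitem{prophecy} M. Mann, A. Irfan, A. Griggio, O. Padon, and C. Barrett, ``Counterexample-guided prophecy for model checking modulo the theory of arrays,'' in \emph{TACAS}, 2021.
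\bibitem{fb} E. Frenkel, K. L. McMillan, O. Padon, and S. Shoham, ``Simplifying safety proofs with forward-backward reasoning and prophecy,'' arXiv:2604.15266, 2026.
\bibitem{bt} J. A. Bergstra and J. V. Tucker, ``Hoare's logic and Peano's arithmetic,'' \emph{Theor. Comput. Sci.}, vol.~22, 1983.
\bibitem{leivant} D. Leivant, ``A foundational characterization of Hoare logic,'' arXiv:2605.13944, 2026.
\bibitem{murali} A. Murali, L. Pe\~na, R. Jhala, and P. Madhusudan, ``Complete first-order reasoning for functional programs,'' arXiv:2605.23022, 2026.
\bibitem{wp} A. J. Wilkie and J. B. Paris, ``On the scheme of induction for bounded arithmetic formulas,'' \emph{Ann. Pure Appl. Logic}, vol.~35, 1987.
\bibitem{visser} A. Visser, ``The small-is-very-small principle,'' arXiv:1805.01178, 2018.
\bibitem{papa} C. H. Papadimitriou, ``On the complexity of integer programming,'' \emph{J. ACM}, vol.~28, 1981.
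\bibitem{cook75} S. A. Cook, ``Feasibly constructive proofs and the propositional calculus,'' in \emph{STOC}, 1975.
\bibitem{schrijver} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{buss} S. R. Buss, ``Cut elimination in situ,'' in \emph{Gentzen's Centenary}. Springer, 2015.
\end{thebibliography}

\appendices

\section{Proofs of Statements about Small Numbers}
\label{app:small}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:small}]
For an inductive $J$, define
\begin{align*}
J^{\downarrow}(n)&:=n\ge0\land\forall m\cdot(0\le m\le n\Rightarrow J(m)),\\
J^{+}(n)&:=n\ge0\land\forall m\cdot(J^{\downarrow}(m)\Rightarrow J^{\downarrow}(m+n)).
\end{align*}
Both are inductive. $T_d$ proves that $J^+$ implies $J$, and that it is closed under addition and under passing to smaller non-negative numbers. Hence $S$ is an initial segment that contains $0$ and $1$ and is closed under addition.

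(d) By compactness, $n\ge0$ and finitely many inductive formulas imply $\Phi(n)$ in $T_d$. Their conjunction $K$ is inductive. Take $J=K^+$.

(a) For any formula $\psi(i,\vec p)$, the formula
\[
\begin{split}
\forall\vec p\cdot\big(&\psi(0,\vec p)\land\forall i\in[0,n)\cdot(\psi(i,\vec p)\Rightarrow\psi(i+1,\vec p))\big)\\
&\Rightarrow\psi(n,\vec p)
\end{split}
\]
is inductive in $n$, where $\forall\vec p$ covers the whole implication. So it holds of every small $n$.

(b) Let $\p{Mul}(n,x,y)$ say that some array $a$ has $a[0]=0$, $a[n]=y$, and $a[i+1]=a[i]+x$ for $0\le i<n$. Let $\p{Exp}(n,y)$ say the same with $a[0]=1$ and $a[i+1]=2a[i]$. One write creates a witness for $n=0$, and one write extends a witness from $n$ to $n+1$. So for small $n$ the value $y$ exists in both cases. It is unique, since (a) shows that two witnesses agree on $[0,n]$. We write $nx$ and $2^n$ for these values. They satisfy the usual recursion equations, and $nx$ agrees with the product in $L_d$ when $n$ is a numeral.

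For every inductive $J$, the formulas
\begin{gather*}
\forall x\cdot\big(J^+(x)\Rightarrow\exists y\cdot\p{Mul}(n,x,y)\land J^+(y)\big),\\
\exists y\cdot\p{Exp}(n,y)\land J^+(y)
\end{gather*}
are inductive in $n$, because $J^+$ is closed under addition. Hence $S$ is closed under multiplication and exponentiation. Unnest the terms of a bounded arithmetical formula and use $\p{Mul}$ and $\p{Exp}$. Since $S$ is an initial segment, the resulting $L_d$-formula expresses truth in $S$ on small arguments. So (a) gives bounded induction, and $S\models\EA$.

For small $n,n'$ and arbitrary $x,x'$, induction on $n$ gives $n(x+x')=nx+nx'$, $(n+n')x=nx+n'x$ and $(nn')x=n(n'x)$. It also gives $nx\ge x$ when $n\ge1$ and $x\ge0$. Extend to negative $n$ by a change of sign.

(c) By induction on $i\le n$, some array agrees with $f$ on $[0,i)$. Each step is one write. If the values lie in $\pm S$, induction shows that $|f|$ attains a maximum, which is then small. Since $S\models\EA$, a small number $B$ bounds the codes of all sequences of length at most $n$ with entries bounded by this maximum. By induction on $i\le n$, some number below $B$ codes $f(0),\dots,f(i-1)$.
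\end{IEEEproof}

\begin{IEEEproof}[Proof of (F1) and (F2) in $\EA$]
Apply Fourier--Motzkin elimination to $Av\ge0\land(Av)_j\ge1$, recording each new row as a non-negative combination of the original ones. We obtain either a rational solution $v$, or $\lambda\ge0$ with $\lambda^{\top}A=0$ and $\lambda_j>0$. Summing the outcomes over all $j$ and clearing denominators gives (F1).

Fact (F2) is~\cite[Cor.~4.1a]{schrijver} with denominators cleared. Its proof brings $B$ into column echelon form by unimodular operations on pairs of columns, using the extended Euclidean algorithm. It then solves the system by substitution. If a row is inconsistent or forces a non-integer value, the combination of rows that shows this yields $\mu$ and $q$.

Each procedure has polynomially many rounds. One round increases the number of rows and the size of the entries in bits at most polynomially. All intermediate objects therefore have elementary bounds, and the correctness proofs are bounded inductions on the number of rounds.
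\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:define}]
Let $r$ bound the arities of the predicates. The formula $D_P(n,\vec x)$ existentially quantifies the following data:
\begin{itemize}
\item arrays that store the clause numbers, the pointers to earlier steps, and the values of each variable of sort below $\sigma_d$, which determine $x_0,\dots,x_{m-1}$ and $X$;
\item base arrays $e_0,\dots,e_r$ of sort $\sigma_d$;
\item for each variable $z$ of sort $\sigma_d$, an integer array $\beta_z$ and an array $\tau_z$ of sort $\sigma_d$.
\end{itemize}
For $t<n$, it requires $0\le\beta_z[t]\le r$. The value of $z$ at step $t$ is the array $a$ such that $a[x_k]=\tau_z[tm+k]$ for all $k<m$, and $a[i]=e_{\beta_z[t]}[i]$ for all $i\notin X$. For small $n$ there is at most one such array, by extensionality. The formula states that $n\ge1$, that these arrays exist, and that the data form a derivation of $P(\vec x)$ of length $n$. If it holds for small $n$, it defines such a derivation.

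Conversely, take a derivation of $P(\vec x)$ of small length $n$. Choose $e_0,\dots,e_r$ to include the components of $\vec x$ of sort $\sigma_d$. Write $a\sim b$ if $a$ and $b$ agree outside $X$. Let $\rho(a)=a$ if $a\sim e_l$ for some $l$. Otherwise, let $\rho(a)$ agree with $a$ on $X$ and with $e_0$ elsewhere. This array exists by induction, writing at $x_0,\dots,x_{m-1}$ in turn.

For $i\in X$ we have $\wr(a,i,v)\sim a$. Therefore $\rho(a)[i]=a[i]$ and $\rho(\wr(a,i,v))=\wr(\rho(a),i,v)$. Applying $\rho$ to all values of sort $\sigma_d$ thus gives another derivation of $P(\vec x)$. Each of its values of sort $\sigma_d$ agrees outside $X$ with a base array. All the required tables are now definable functions on small intervals, with values of sort below $\sigma_d$. Lemma~\ref{lem:small}(c) stores them in arrays.
\end{IEEEproof}

\section{Proofs of Statements about Certificates}
\label{app:cert}

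\begin{IEEEproof}[Proof of Theorem~\ref{thm:sound}]
Argue in $\EA$. Interpret the added constants in $\Fin$ by the default values, and the extensionality witness by the least index at which two arrays differ, or $0$ if there is none. The value of a closed term has a code of elementary size. So truth of closed quantifier-free formulas is defined, and all closed instances of the axioms of $T^s$ are true.

Suppose $C$ has a rank-$k$ certificate and a refutation in $\Fin$. Denote each value by a canonical closed term, built by writes into the default constants. For each step of the refutation, substitute these terms into the proof of its clause. Cut each body formula against the identical head formula of the earlier step. Unfolded into a tree, this is a proof of elementary size of
\[
\neg\varphi_1,\dots,\neg\varphi_n ,
\]
where the $\varphi_t$ are true closed instances of constraints. All cuts have rank at most $k$.

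We remove the cuts of positive rank by the usual method, treating a block as one quantifier (cf.~\cite{buss}). Let $r\ge1$ be the largest cut rank. Consider a cut of rank $r$ between $\Gamma,\forall\vec x\cdot A$ and $\Delta,\exists\vec x\cdot\neg A$ with only smaller cuts above it. For any $\vec t$, substitution turns the first subproof into a proof of $\Gamma,A(\vec t)$ of no greater height. In the second subproof, replace each introduction of $\exists\vec x\cdot\neg A$ from $\neg A(\vec t)$ by a cut with that proof. Leaves stay leaves, since they depend only on their quantifier-free members and are closed under substitution. The new cuts have rank $r-1$. The heights of the two subproofs add, and the sizes of their terms at most multiply. Doing this for all cuts of rank $r$, starting from the leaves, increases the size by an elementary amount. Since $k$ is fixed, $\EA$ can carry out all $k$ rounds.

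The resulting proof has only quantifier-free cuts and a quantifier-free conclusion, so all its formulas are quantifier-free. Replace its free variables by constants. By bounded induction on the proof, every sequent has a true member. But every $\neg\varphi_t$ is false.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:translate}]
\emph{Flattening.} Introduce a variable for each subterm of a constraint $\varphi$, and a $0/1$ variable for each subformula. Expand multiplication by constants into doublings and additions. Express divisibility through a quotient, and the connectives through $+$ and $\le$. This gives a conjunction $\varphi^\flat$ of polynomial size. Each conjunct equates a variable with a numeral, or applies one of finitely many formulas to variables: the graphs of $+$, $\rd$, $\wr$, and of the characteristic functions of $\le$ and $=$.

$\EA$ proves that $\varphi^\flat$ implies $\varphi$ in $\Fin$. Conversely, each new variable is named by a term of $T^s$. After substituting these terms, the sequent $\neg\varphi,\varphi^\flat$ is a leaf of polynomial size. So a substitution and one cut per clause turn a certificate for the flattened system into one for $C$.

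\emph{The interpreter.} Number the predicates and the variables. The $i$th variable, if of sort $\sigma_j$, is kept in $R_j[i]$. The $i$th argument of an atom, if of sort $\sigma_j$, is kept in $Q_j[i]$. Compile each flattened clause into a block of consecutive lines:
\begin{enumerate}
\item a line \emph{start};
\item for each body atom with predicate number $p$, a line \emph{call}~$p$, followed by one test $Q_j[i]=R_j[i']$ per argument;
\item one test on $\vec R$ per conjunct of the constraint;
\item a line \emph{fail} if the head is $\bot$, and otherwise a line \emph{havoc}, the tests for the arguments of the head, and a line \emph{return}~$p$ with its predicate number.
\end{enumerate}
For fixed $d$ there are finitely many kinds $\kappa$ of test. Each is a quantifier-free formula $\theta_\kappa(\vec i,\vec R,\vec Q)$ whose operands $\vec i$ are positions and numerals. A polynomial-time machine computes line $t$ from $c$ and $t$. We define $\p{Ins}_\kappa$ by simulating this machine, and $\p{Acc}$ by simulating $V$ on an arbitrary $\pi$. This completes the system $U$ of Fig.~\ref{fig:interp}.

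$\EA$ proves $\Safe(U)$ as follows. Take a refutation and keep only the steps on which the last depends. Its $\p{At}$ and $\p{Sum}$ atoms all have the same $c$, and $V$ accepts $(c,\pi)$ for some $\pi$. Each \emph{return} or \emph{fail} step ends a chain of $\p{At}$ steps through one block, along which $\vec R$ is constant. Reading $\vec R$ gives an instance of the clause of that block. The tests ensure that its constraint is true, and that its body atoms are the heads obtained at earlier \emph{return} steps. These instances form a refutation of the flattened system, and hence of the system $c$. This contradicts the soundness of $V$.

By Theorem~\ref{thm:complete}, $U$ has a provable solution $I$ in $L_{d+1}$. Fix a certificate for it, of rank $k_0$. It depends only on $d$ and $V$.

\emph{The certificate for $C$.} Let $c$ be the code of $C$, and let $\vec z$ be fresh array variables of the sorts of $\vec Q$. Let $\p{pack}(\vec x)$ be the tuple of terms that writes the components of $\vec x$ into $\vec z$ at their positions. For the predicate $P$ with number $p$, put
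\[
I'_P(\vec x)\ :=\ \forall\vec z\cdot I_{\p{Sum}}(c,p,\p{pack}(\vec x)).
\]

A run of either simulated machine is a derivation in $U$ with closed true constraints, each of which is a leaf of polynomial size. Substitute its numerals into the fixed proofs and cut along the derivation. This gives proofs of $I_{\p{Acc}}(c)$, and of $I_{\p{Ins}_\kappa}(c,t,\vec i)$ for each line $t$. Their size is polynomial in $|C|+|\pi|+s$.

Now fix a flattened clause. Let $\vec R$ be the tuple of terms that writes its variables into $\vec z$. Let $\Gamma$ consist of $\neg\varphi^\flat$ and the formulas $\neg I_{\p{Sum}}(c,p_q,\p{pack}(\vec x_q))$ for its body atoms. Going through the block, we prove
\[
\Gamma,\ I_{\p{At}}(c,t,\vec R,\vec Q_t)
\]
for each line $t$ after the first. Here $\vec Q_t$ is $\vec z$ initially, and each \emph{call} or \emph{havoc} sets it to $\p{pack}$ of the arguments of the corresponding atom.

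Each line uses one substitution instance of a fixed proof. We cut it with the previous sequent, with the proof for $\p{Ins}$, and with a leaf for its constraint. For a test, that leaf derives $\theta_\kappa(\vec i,\vec R,\vec Q_t)$ from $\varphi^\flat$ by polynomially many instances of the read-after-write and equality axioms. For a \emph{call}, the additional premise already belongs to $\Gamma$.

The last line yields $\Gamma,I_{\p{Sum}}(c,p,\p{pack}(\vec x))$, or yields $\Gamma$ after a cut with $I_{\p{Acc}}(c)$. Apply the $\exists$ rule to $\vec z$ in each body formula, and then the $\forall$ rule to the head, if there is one. This proves the verification condition for $I'$. All formulas have rank at most $k=k_0+1$. The proof consists of polynomially many pieces, each constructed in polynomial time.
\end{IEEEproof}

\end{document}
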